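\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{url}
\newtheorem{theorem}{Theorem}
\newtheorem*{claim}{Claim}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\tH}{\tau_{\rm H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf A Short Proof and a Correction of the Identification Theorem for Private Randomized Experiments With Cheaters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized experiments with sensitive outcomes can protect participants through randomized response, but some participants, called cheaters, may disregard the instructions. The main theorem of Kancharla and Kang (2021) gives two formulas that together identify the average treatment effect among non-cheaters. We show that this theorem cannot be proved at full strength, because it is false as stated. Two populations satisfying all of its assumptions can generate the same data while having treatment effects $1/2$ and $1$. We give a short proof of what remains true: the first formula holds under the original assumptions, and the second, for the proportion of cheaters, holds if and only if an explicit remainder vanishes. We also derive sharp bounds under the original assumptions. Finally, we show that exchanging two probabilities in the design restores identification when cheaters answer alike in the two subsamples.
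\end{abstract}

\section{Introduction}

\subsection{Motivation: Learning Treatment Effects When Participants Disregard a Privacy Protocol}

In a randomized control trial (RCT), a comparison of mean outcomes between arms reveals the average treatment effect (ATE). When outcomes are sensitive, participants can be asked to perturb their answers with a private randomization device, as in \citet{Warner}. This shrinks the comparison by a known factor, which the investigator can undo. Participants who disregard the instructions shrink it by a second factor, which is unknown.

\citet{KK} proposed the robust, private RCT (RP-RCT) to deal with both factors. Their design splits the sample in two and uses a different device in each half. Their Theorem 2, on which both of their estimators rest, states that the design identifies the proportion of cheaters and the ATE among non-cheaters. Cheaters may answer in any way that is unrelated to their treatment arm. This paper asks how much of that theorem is true and how simply it can be proved.

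\subsection{Review of Existing Work on Cheating in Randomized Response}

One approach to cheating is to specify what cheaters say. \citet{CD} assume that they always say ``no'' and solve for their proportion from the response rates in two subsamples. \citet{Feth} develop cheater detection further, and \citet{Blair} review standard designs and propose more robust ones. In the related crosswise design, \citet{Heck} use subsamples with complementary probabilities to test for nonadherence, and \citet{Cruyff} use them to model respondents who give a fixed answer. A known limitation is that random answering biases crosswise estimates \citep{Schnapp} and escapes the two-sample test \citep{Sayed}. Our counterexample is a causal version of this phenomenon.

Another approach starts from potential outcomes. \citet{OA} estimate treatment effects from locally private data generated by a known mechanism. \citet{Rosenman} study misreporting by cross-classifying participants by reporting behavior and response to treatment, and our counterexample uses the same kind of classification. When the contaminating responses are left unrestricted, one generally obtains bounds rather than point identification, as in \citet{HM}.

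\subsection{Our Contributions}

Our aim was a simpler proof of Theorem 2 of \citet{KK} at full strength. We do not achieve this, since the statement is false (Theorem \ref{thm:counter}). Instead, Theorem \ref{thm:main} proves its first formula with no added assumption and its second formula in every case where that formula is true. The proof, in Section \ref{pf:main}, averages one expression for the reported response twice, once within treatment arms and once within subsamples. The first step is the cancellation familiar from instrumental variables \citep{AIR}. The second is the elimination of \citet{CD}, with the cheaters' term retained.

We then determine exactly what the responses identify under the original assumptions (Theorem \ref{thm:bounds}) and give a repaired design (Theorem \ref{thm:mirror}). We know of no earlier correction of the theorem. We have not seen the supplementary materials of \citet{KK}, so we cannot compare our argument with theirs line by line. Our results concern the theorem and assumptions stated in their main text.

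\section{Setup, Review, and the Original Claim}

\subsection{Review: Notation and Forced Randomized Response (FRR)}

We describe one participant drawn from the population. Let $A\in\{0,1\}$ be the treatment, $Y(0),Y(1)\in\{0,1\}$ the potential outcomes, $Y$ the true outcome, and $X$ the covariates. Let $S\in\{1,2\}$ be the subsample, and let $C=1$ for a cheater and $C=0$ otherwise. The investigator observes $(\Yt,A,S,X)$, where $\Yt\in\{0,1\}$ is the reported response. The estimands are
\[
\lambda=\Pr(C=1),\qquad \tH=E[Y(1)-Y(0)\mid C=0].
\]

In an FRR, the participant privately rolls a die and receives a prompt $P\in\{0,1,2\}$. A non-cheater reports $0$ if $P=0$, reports $1$ if $P=1$, and reports $Y$ if $P=2$. Hence every participant satisfies
\begin{equation}\label{eq:report}
\Yt=(1-C)\one(P=2)\,Y+\underbrace{(1-C)\one(P=1)+C\Yt}_{W}.
\end{equation}
Within subsample $s$, the die is rolled independently of $(A,Y(0),Y(1),X,C)$. It gives $P=1$ with probability $p_s$ and $P=2$ with probability $b_s$. In a RP-RCT, the two forced answers are equally likely:
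\begin{equation}\label{eq:design}
(p_1,b_1)=(r,\,1-2r),\qquad (p_2,b_2)=(r',\,1-2r').
\end{equation}

\subsection{Review: Assumptions and the Identification Claim}

We keep the assumptions of \citet{KK} and their numbering.
\begin{itemize}
\item[(A1)] $Y=AY(1)+(1-A)Y(0)$.
\item[(A2)] $A\perp (X,Y(1),Y(0))$.
\item[(A3)] $0<\delta=\Pr(A=1)<1$.
\item[(A4)] $S\perp(A,Y,Y(1),Y(0),X,C)$ and $\Pr(S=1)=1/2$.
\item[(A5)] $P\perp(A,Y,Y(1),Y(0),X,C)$, and $r,r'\in[0,1/2)$ are distinct.
\item[(A6)] $A\perp(S,P,Y(1),Y(0),X,C)$.
\item[(A7)] $\Yt\perp A\mid S,P,C=1$.
\item[(A8)] $\lambda<1$.
\end{itemize}
Only (A7) restricts what cheaters report. Define the observable quantities $m_s=E[\Yt\mid S=s]$ and
\[
\theta=\frac{E[\Yt\mid A=1]-E[\Yt\mid A=0]}{1-r-r'},\qquad
\Lambda=1-\frac{(1-2r')m_1-(1-2r)m_2}{r-r'}.
\]

\begin{claim}[Theorem 2 of \citealp{KK}]
In a RP-RCT satisfying (A1)--(A8), $\tH$ and $\lambda$ are identified by $\tH=\theta/(1-\lambda)$ and $\lambda=\Lambda$.
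\end{claim}

\section{Identification in a Robust, Private Randomized Controlled Trial}

\subsection{Corrected Identification Formulas}

Let $c_s=\Pr(C=1,\Yt=1\mid S=s)$ be the share of subsample $s$ who cheat and report $1$. The following theorem is the corrected form of the Claim. All proofs are in Section \ref{sec:proofs}.

\begin{theorem}[Corrected Formulas Under RP-RCT]\label{thm:main}
In a RP-RCT satisfying (A1)--(A8),
\begin{align}
\tH&=\frac{\theta}{1-\lambda},\label{eq:tau}\\
\lambda&=\Lambda+\frac{(1-2r')c_1-(1-2r)c_2}{r-r'}.\label{eq:lambda}
\end{align}
In particular, both formulas of the Claim hold if and only if
\begin{equation}\label{eq:cond}
(1-2r')c_1=(1-2r)c_2.
\end{equation}
\end{theorem}

\noindent In words, the first formula is always right, while the second omits a term. Condition \eqref{eq:cond} holds if all cheaters report $0$, which is the model of \citet{CD}. If cheaters answer alike in both subsamples, so that $c_1=c_2=c$, then \eqref{eq:lambda} reads
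\[
\Lambda=\lambda-2c,
\]
and the second formula holds \emph{only} in that model. In this case $\Lambda$ is the share who cheat and report $0$ minus the share who cheat and report $1$.

Theorem \ref{thm:main} also shows that the sign of $\tH$ is always identified and that $\tH=0$ is equivalent to equal mean reports in the two arms. Thus, an ordinary two-sample test of no effect remains valid.

\subsection{Failure of Identification of the ATE}

One might hope to keep the Claim by replacing $\Lambda$ with another function of the data. The next theorem rules this out.

\begin{theorem}[Non-Identification Under RP-RCT]\label{thm:counter}
Fix any admissible $r,r',\delta$ and any $t\in(0,1)$. There are two populations satisfying (A1)--(A8) under the RP-RCT that have the same distribution of $(\Yt,A,S,X)$, one with $(\lambda,\tH)=(0,1-t)$ and the other with $(\lambda,\tH)=(t,1)$.
\end{theorem}

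\noindent Consequently, no estimator of $\lambda$ or $\tH$ is consistent throughout the model. The reason is that an FRR with equally likely forced answers turns a fair bit into a fair bit, whatever the value of $r$. Varying $r$ therefore cannot reveal whether participants with fair-bit outcomes used the die. The cheaters in our construction report $1-Y$, a behavior that \citet[Section 3.3]{KK} explicitly allow.

\subsection{Sharp Bounds on the ATE}

To describe what the data do determine, let $m_{as}=E[\Yt\mid A=a,S=s]$, $\alpha_s=\min_a m_{as}$, and $\beta_s=1-\max_a m_{as}$. Reading any ratio with denominator zero as $+\infty$, set
\[
\bar h=\min_{s,k\in\{1,2\}}\min\left\{\frac{\alpha_s}{p_s},\ \frac{\beta_s}{p_s},\ \frac{2(b_k\alpha_s+b_s\beta_k+b_sb_k|\theta|)}{b_s+b_k}\right\}.
\]

\begin{theorem}[Identified Set Under RP-RCT]\label{thm:bounds}
Consider a distribution of $(\Yt,A,S)$ generated by a RP-RCT satisfying (A1)--(A8). The values of $(\lambda,\tH)$ compatible with this distribution and these assumptions are exactly
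\[
\left\{(1-h,\ \theta/h):\ h>0,\ |\theta|\le h\le\bar h\right\}.
\]
\end{theorem}

\noindent For example, if $\theta>0$, the sharp bounds are $\theta/\bar h\le\tH\le1$. So the distribution of $(\Yt,A,S)$ fails to determine $\tH$ in every population with $0<|\tH|<1$. Theorem \ref{thm:bounds} does not use covariates, which may narrow the bounds.

\subsection{Restoring Identification With a Mirrored Design}

Suppose we add the following assumption.
\begin{itemize}
\item[(A9)] Cheaters answer alike in both subsamples: $c_1=c_2$.
\end{itemize}
This holds if cheaters pay no attention to the die or the subsample, whatever mixture of answers they give. It can fail if they obey some prompts and not others. By itself, (A9) does not rescue the RP-RCT, since both populations constructed for Theorem \ref{thm:counter} satisfy it.

We therefore also change the dice. In the \emph{mirrored design}, subsample 1 is forced to report $1$ with probability $r$ and $0$ with probability $r'$, and subsample 2 has these probabilities exchanged. That is, \eqref{eq:design} is replaced by
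\[
p_1=r,\qquad p_2=r',\qquad b_1=b_2=1-r-r'.
\]
This is a forced-response analogue of the complementary subsamples used by \citet{Heck} and \citet{Cruyff}.

\begin{theorem}[Identification Under the Mirrored Design]\label{thm:mirror}
In the mirrored design, under (A1)--(A9),
\[
\lambda=1-\frac{m_1-m_2}{r-r'},\qquad \tH=\frac{(r-r')\,\theta}{m_1-m_2}.
\]
\end{theorem}

\noindent The change does not increase the worst-case privacy loss of non-cheaters. Suppose $\rho=\min(r,r')>0$. Given $S=s$, the likelihood ratios of a report under the two values of $Y$ are $1+b_s/p_s$, $1+b_s/(1-p_s-b_s)$, and their reciprocals. Over both subsamples, the largest is $1+(1-r-r')/\rho$ in the mirrored design and $1+(1-2\rho)/\rho$ in the RP-RCT, and $r+r'>2\rho$. Averaged over $S$, the two designs use the same FRR.

\section{Numerical Illustration}

Let $r=0.2$, $r'=0.1$, $\delta=0.5$, and $\lambda=0.4$. Among non-cheaters, let $Y(0)$ and $Y(1)$ have means $0.25$ and $0.75$, so that $\tH=0.5$ and $\theta=0.3$. Table \ref{tab:example} gives exact population values for three kinds of cheaters, each satisfying (A1)--(A9). By the law of large numbers, $\theta/(1-\Lambda)$ is the limit of the difference-in-means estimator of \citet{KK} when the estimate of $\lambda$ is not truncated to $[0,1]$. The original formulas are correct only in the first row, whereas the mirrored design recovers both estimands in all three.

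\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
&\multicolumn{3}{c}{RP-RCT}&\multicolumn{2}{c}{Mirrored design}\\
Cheaters report&$\Lambda$&$\theta/(1-\Lambda)$&Bounds on $\tH$&$(m_1,m_2)$&$(\lambda,\tH)$\\
\hline
Always $0$&$0.4$&$0.5$&$[7/22,\,1]$&$(0.33,0.27)$&$(0.4,0.5)$\\
A fair coin&$0$&$0.3$&$[3/10,\,1]$&$(0.53,0.47)$&$(0.4,0.5)$\\
Always $1$&$-0.4$&$3/14$&$[7/22,\,1]$&$(0.73,0.67)$&$(0.4,0.5)$\\
\hline
\end{tabular}
\caption{Values of the Identification Formulas When $\lambda=0.4$ and $\tH=0.5$.}
\label{tab:example}
\end{table}

\section{Conclusion and Discussion}

The identification theorem for the RP-RCT consists of a correct formula relating $\tH$ to $\lambda$ and a formula for $\lambda$ that requires the additional condition \eqref{eq:cond}. Both facts follow by averaging \eqref{eq:report}. Under the original assumptions alone, the design identifies the sign of the effect and bounds its size. Investigators who want a point estimate can assume that cheaters always report $0$, or can use the mirrored design under the weaker assumption (A9). We have not examined the variance formulas of \citet{KK} or reanalyzed their classroom study, whose dice differ from \eqref{eq:design}.

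\appendix
\section{Supplementary Materials: Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\emph{Average \eqref{eq:report} within arms.} By (A7), $E[W\mid A,S,P,C]$ is a function of $(S,P,C)$ alone. By (A6), $W$ therefore has the same mean in both arms and cancels from their difference. Using (A1) and (A6), and then (A5),
\begin{align*}
E[\Yt\mid A=1]-E[\Yt\mid A=0]&=E[(1-C)\one(P=2)\{Y(1)-Y(0)\}]\\
&=\Pr(P=2)(1-\lambda)\tH.
\end{align*}
Since $\Pr(P=2)=(b_1+b_2)/2=1-r-r'>0$ and $\lambda<1$, this is \eqref{eq:tau}.

\emph{Average \eqref{eq:report} within subsamples.} By (A4) and the independence of the die roll,
\begin{equation}\label{eq:ms}
m_s=b_sE[(1-C)Y]+p_s(1-\lambda)+c_s.
\end{equation}
The first term cancels from $b_2m_1-b_1m_2$. Since $b_2p_1-b_1p_2=r-r'$,
\[
b_2m_1-b_1m_2=(r-r')(1-\lambda)+b_2c_1-b_1c_2.
\]
The left side is $(r-r')(1-\Lambda)$, which gives \eqref{eq:lambda}. \qed

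\subsection{Proof of Theorem \ref{thm:counter}}

In both populations, let $X$ be constant and let $(Y(0),Y(1))$ equal $(0,1)$, $(0,0)$, and $(1,1)$ with probabilities $1-t$, $t/2$, and $t/2$. Draw $A$ and $(S,P)$ according to the design, independently of each other and of the potential outcomes, and set $Y=Y(A)$. Call a participant \emph{unaffected} if $Y(0)=Y(1)$.

In the first population nobody cheats, so $(\lambda,\tH)=(0,1-t)$. In the second, exactly the unaffected participants cheat, and they report $1-Y$, so $(\lambda,\tH)=(t,1)$. Assumptions (A1)--(A6) and (A8) hold by construction. Assumption (A7) is vacuous in the first population. It holds in the second because a cheater's report equals $1-Y(0)$ and $A$ is independent of $(S,P,C,Y(0))$.

Affected participants behave identically in the two populations. Given $A=a$ and $S=s$, an unaffected participant reports $1$ with probability $p_s+b_s/2=1/2$ in the first population and with probability $1/2$ in the second. Hence the observed distributions coincide. \qed

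\medskip
\noindent We remark that the example does not depend on cheaters sometimes agreeing with the prompt by chance. If each cheater instead reports the opposite of the prescribed answer, the report is a function of $(P,Y(0))$, so (A7) still holds. Its mean given $(A,S)$ is still $1/2$.

\subsection{Proof of Theorem \ref{thm:bounds}}

Write $h=1-\lambda$ and $u_a=E[(1-C)Y(a)]$. By (A6) and (A7), $E[C\Yt\mid A=a,S=s]=c_s$. Averaging \eqref{eq:report} given $(A,S)$, using (A1), (A4), (A6) and the independence of the die roll, gives
\begin{equation}\label{eq:cells}
m_{as}=b_su_a+p_sh+c_s,\qquad 0\le u_a\le h,\qquad 0\le c_s\le1-h.
\end{equation}
Conversely, every solution of \eqref{eq:cells} with $h>0$ comes from a population satisfying (A1)--(A8). Take $X$ constant and $\Pr(C=0)=h$, give non-cheaters Bernoulli$(u_a/h)$ potential outcomes, and give cheaters $Y(0)=Y(1)=0$. Run the design independently, and let cheaters in subsample $s$, if there are any, report an independent Bernoulli$(c_s/(1-h))$ variable. This reproduces the $m_{as}$, hence the distribution of $(\Yt,A,S)$, and $\tH=\theta/h$ by \eqref{eq:tau}.

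It remains to find the $h>0$ for which \eqref{eq:cells} is solvable. The given distribution satisfies $m_{1s}-m_{0s}=b_s\theta$, so the four equations amount to $u_1-u_0=\theta$ and one equation for each $c_s$. Put $x=\min(u_0,u_1)$ and $y=h-\max(u_0,u_1)$. The conditions on $u_0,u_1$ become $x,y\ge0$ and $x+y=h-|\theta|$. Using $b_s=1-2p_s$, the equation for $c_s$ takes the two equivalent forms
\[
c_s=\alpha_s-p_sh-b_sx,\qquad 1-h-c_s=\beta_s-p_sh-b_sy.
\]
Thus, $0\le c_s\le1-h$ for both $s$ if and only if
\[
x\le\bar x:=\min_s\frac{\alpha_s-p_sh}{b_s},\qquad y\le\bar y:=\min_k\frac{\beta_k-p_kh}{b_k}.
\]
Suitable $x,y$ exist if and only if $\bar x\ge0$, $\bar y\ge0$, and $0\le h-|\theta|\le\bar x+\bar y$. Since $1+p_s/b_s+p_k/b_k=(b_s+b_k)/(2b_sb_k)$, these inequalities say exactly that $|\theta|\le h\le\bar h$. \qed

\subsection{Proof of Theorem \ref{thm:mirror}}

The proof of \eqref{eq:tau} used \eqref{eq:design} only through $\Pr(P=2)=1-r-r'$, which still holds. Equation \eqref{eq:ms} holds for any $p_s,b_s$. With $b_1=b_2$ and $c_1=c_2$, it gives $m_1-m_2=(r-r')(1-\lambda)$, which is nonzero by (A5) and (A8). This is the first formula, and substituting it into \eqref{eq:tau} gives the second. \qed

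\end{document}
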